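# Kuhn–Tucker sufficiency on all subboxes: complexity bounds for smooth and quadratic relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pseudoconvex lower bound functions are used in branch and bound methods because their Kuhn–Tucker points are global minimum points on every subbox. We study the class of all functions with this property, for problems whose only constraints are simple bounds. Fix the dimension $n\ge2$ and assume bounded derivatives up to order $r\ge2$. Then $\Theta(\varepsilon^{-(n-1)/r})$ local queries are needed and suffice to minimize such functions to accuracy $\varepsilon$, even if randomization is allowed. If the property survives all linear perturbations of norm at most $\varepsilon$, the number of queries is $(\log(1/\varepsilon))^{n-o(1)}$. For quadratic functions in the class, with any number of negative eigenvalues, we prove an error bound on a slightly smaller box whose constant does not depend on the coefficients. It yields a fully polynomial approximation scheme, with the error measured relative to the range of the function. On the box shrunk by a factor $1-\lambda$, the arithmetic work is polynomial in $n$, $1/\lambda$ and $\log(1/\varepsilon)$.

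*AMS classification:* 90C26; 90C20; 90C60

*Keywords:* Global optimization; Relaxation; Kuhn–Tucker point; Pseudoconvexity; Error bound; Complexity

## 1. Introduction

A differentiable function $f$ on a box $X\subseteq\mathbb R^n$ is *pseudoconvex* if, for all $x,y\in X$,
$$f(y)<f(x)\ \Longrightarrow\ \sum_{i}f_i'(x)(y_i-x_i)<0. \tag{1}$$
Jansson [12] constructs pseudoconvex and quasiconvex lower bound functions by interval arithmetic and uses them in a branch and bound method. Their use rests on two steps. First, a Kuhn–Tucker point of the relaxation is a global minimum point on the current box. Second, Kuhn–Tucker points are regarded as efficiently computable.

The first step needs much less than (1). We call $f$ *box-pseudoconvex* if, on every subbox of $X$, every Kuhn–Tucker point is a global minimum point. Considering the box spanned by $x$ and $y$ shows that this is equivalent to
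$$f(y)<f(x)\ \Longrightarrow\ \min_i f_i'(x)(y_i-x_i)<0. \tag{2}$$
For simple bounds, this is the largest class of objectives for which the first step is valid on all subboxes. It is invariant under smooth invertible substitutions of the single variables, such as $x_i=\exp(z_i)$ in [12, Example 9.4]. A pseudoconvex quadratic function has at most one negative eigenvalue [18], which limits the quadratic relaxations of [12, Theorem 5.2]. Condition (2) imposes no such limit.

Related notions occur in several areas. Martin [15] characterized the sufficiency of the Kuhn–Tucker conditions for a single problem. The passage from (1) to (2) resembles that from monotone maps to the P-functions of Moré and Rheinboldt [16]. Discrete analogues are completely unimodal functions [9] and unique sink orientations [19], and semi-monotone sets [1] are a geometric analogue.

Lower bounds for computing stationary points of general smooth functions are given in [2,3,20,21]. Computing an exact Kuhn–Tucker point of a general quadratic function on a box is CLS-complete [7], and approximating its minimum is NP-hard [10]. Efficient global methods are known under additional quantitative hypotheses, such as star-convexity, quasar-convexity [11,13] and hidden convexity [6]. We know of no complexity bounds for the class (2).

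Our *main aim* is to decide whether the first step above implies the second. We obtain three results.

(i) For smooth functions it does not. With $r\ge2$ bounded derivatives and fixed $n\ge2$, the complexity of the class (2) is $\Theta(\varepsilon^{-(n-1)/r})$. Without any assumption it is $\Theta(\varepsilon^{-n/r})$, while under (1) the ellipsoid method needs $O(n^2\log(n/\varepsilon))$ exact gradients [17]. Thus Kuhn–Tucker sufficiency on all subboxes saves exactly one dimension. The lower bound persists if boxes are replaced by polytopes with any fixed finite set of edge directions.

(ii) The difficulty is not only due to degeneracy. Suppose that (2) survives all linear perturbations of norm at most $\varepsilon$, and let $L=\log_2(1/\varepsilon)$. Then the complexity lies between $(cL/(n^3\log L))^n$ and $(CnL)^n$.

(iii) For quadratic functions the answer is positive, in the sense of approximation. Condition (2) alone gives a fully polynomial approximation scheme. If (2) holds on a box larger by a factor $1+1/\mathrm{poly}(n)$, the arithmetic work is polynomial in $n$ and $\log(1/\varepsilon)$.

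Section 2 fixes the notation, and Section 3 contains two lemmas. Results (i) and (ii) are proved in Sections 4 and 5. Section 6 gives the error bound behind (iii), and Section 7 derives the methods.

## 2. Notations

Throughout, $X:=[-1,1]^n$ and $n\ge2$. Subboxes may be degenerate, and inequalities between vectors are entrywise. We write $f'$ for the gradient, $f''$ for the Hessian, and $\|\cdot\|$ for the Euclidean norm and its operator norms. For an index set $I$, the corresponding subvector and principal submatrix are $f'_I$ and $f''_{II}$. The letters $c,C$ denote positive constants which depend only on their subscripts.

A point $x$ of a polytope $P$ is a *Kuhn–Tucker point* if $f'(x)^T(y-x)\ge0$ for all $y\in P$. An *$\varepsilon$-minimizer* is a point $x\in X$ with $f(x)\le\min_Xf+\varepsilon$.

Let $r\ge2$ be an integer. A function $f\in C^r(X)$ is *normalized* if its derivatives of orders $1,\dots,r$ have norm at most 1. The class of normalized box-pseudoconvex functions is denoted by $\mathcal F_r$.

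A *query* at $x\in X$ returns the germ of $f$ at $x$, and hence the exact values of all existing derivatives. For a class $\mathcal F$, let $\operatorname{comp}(\mathcal F,\varepsilon)$ be the least $T$ for which some randomized method makes at most $T$ queries and, for each $f\in\mathcal F$, queries an $\varepsilon$-minimizer with probability at least $1/2$. Our upper bounds are attained by deterministic methods which use only derivatives of orders $0,\dots,r-1$.

## 3. Two basic lemmas

We use the usual second order sufficient condition. A Kuhn–Tucker point $x$ on a polytope is a strict local minimum point if $u^Tf''(x)u>0$ for all feasible directions $u\neq0$ with $f'(x)^Tu=0$. The first lemma is a standard mountain pass argument.

**Lemma 3.1.** *Let $f$ be twice continuously differentiable on a polytope $P$. If every Kuhn–Tucker point is a strict local minimum point, then there is exactly one Kuhn–Tucker point. In particular, $f\in C^2(X)$ is box-pseudoconvex if, for all $x\in X$ and all nonempty $I$,*
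$$f'_I(x)=0\ \Longrightarrow\ f''_{II}(x)\text{ is positive definite}. \tag{3}$$

**Proof.** Let $S:P\to P$ be a projected gradient step with a small fixed step size. It is continuous, fixes the Kuhn–Tucker points, and strictly decreases $f$ at all other points.

Suppose that there are two Kuhn–Tucker points. Let $t$ be the least level at which they lie in one component $K$ of $\{f\le t\}$. This level exists because a nested intersection of compact connected sets is connected. A Kuhn–Tucker point with value $t$ is isolated in $\{f\le t\}$, so it does not belong to $K$. Hence $f<t$ on the compact connected set $S(K)$, which contains both points. This contradicts the choice of $t$.

On a subbox, condition (3) with $I=\{i:f'_i(x)=0\}$ gives the second order sufficient condition. □

**Example 3.1.** Let $h$ be any strictly convex quadratic function on $\mathbb R^m$, and define on $[-1,1]^{2m}$
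$$f(x,y):=h(x-y)-\sum_{i=1}^m(2-x_i)(2-y_i).$$
The partial derivatives with respect to $x_i$ and $y_i$ have the positive sum $4-x_i-y_i$. Thus a set $I$ with $f'_I=0$ never contains both variables. Up to a change of signs of the variables, $f''_{II}$ is then a principal submatrix of $h''$. Hence (3) holds. The Hessian is negative definite on the subspace $x=y$, so it has at least $m$ negative eigenvalues.

The second lemma is a form of the familiar argument that a method learns a random chain one link at a time (see, e.g., [3]).

**Lemma 3.2.** *Let $f$ be a random member of $\mathcal F$. Let $f_1,\dots,f_T$ be random functions and $B_1,\dots,B_T\subseteq X$ random sets. Suppose that for every $t$:*

(a) *$B_t$ contains all $\varepsilon$-minimizers of $f$;*

(b) *$f=f_t$ near every point outside $B_t$;*

(c) *given $f_1,\dots,f_{t-1}$, each $x\in X$ lies in $B_t$ with probability at most $1/(4T)$.*

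*Then $\operatorname{comp}(\mathcal F,\varepsilon)>T$.*

**Proof.** Fix the random choices of a method, and answer its $t$th query $x^t$ using $f_t$. Then $x^t$ is determined by $f_1,\dots,f_{t-1}$. By (c), with probability at least $3/4$ we have $x^t\notin B_t$ for all $t\le T$. In this event the run agrees with the run on $f$ by (b), and it fails by (a). Averaging gives a member of $\mathcal F$ on which the success probability is at most $1/4$. □

## 4. Lower and upper bounds for smooth functions

We prove the lower bound in a form which is not tied to boxes. Given a unit vector $\nu$ and $0<\delta\le1$, call a unit vector $e$ *admissible* if $|\nu^Te|\ge\delta$. Call a polytope admissible if all its edge directions are admissible. Any finite set of directions is admissible for suitable $\nu$ and $\delta$.

**Theorem 4.1.** *Let $\mathcal G$ be the class of normalized $C^\infty$ functions which have exactly one Kuhn–Tucker point on every admissible polytope in $X$. Then*
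$$\operatorname{comp}(\mathcal G,\varepsilon)\ge\big(c_r\,\delta\,\varepsilon^{-1/r}\big)^{n-1}.$$

The function below descends towards a very thin layer orthogonal to $\nu$. Inside the layer it descends towards a well of depth about $2\varepsilon$. A method finds neither the layer nor the well.

**Proof.** Put $K:=3/\delta$ and $\rho:=K(C_r\varepsilon)^{1/r}$, with $C_r$ fixed below. Let $T:=\lfloor(12\rho)^{1-n}/8\rfloor$. It suffices to show that the complexity exceeds $T$, and we may assume $T\ge1$.

*The layer.* Put $M:=128T$, $l_k:=M^{-k}/4$ and $s_0:=0$. For $k=1,\dots,T$, choose $s_k$ uniformly in $[s_{k-1},s_{k-1}+l_{k-1}/2]$. Then
$$0\le s_j-s_k\le\tfrac23l_k\qquad(j\ge k). \tag{4}$$
Choose smooth nondecreasing functions $w_k$ which vanish on $[0,l_k]$. Require $w_1'>0$ on $(l_1,\infty)$. For $k\ge2$, require $w_k'>0$ on $(l_k,2l_{k-1})$ and $w_k=1$ on $[2l_{k-1},\infty)$. Define
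$$\sigma:=\nu^Tx-s_T,\qquad W:=\sum_{k=1}^Tw_k(|\nu^Tx-s_k|).$$
By (4), $W=0$ for $|\sigma|\le l_T$, and every nonzero term of $dW/d\sigma$ has the sign of $\sigma$. If $|\sigma|>l_T$, the first $k$ with $|\nu^Tx-s_k|>l_k$ gives a nonzero term.

*The well.* Independently choose $u^*$ uniformly in the ball of radius $1/2$ about the origin in $\nu^\perp$. Put $x^*:=u^*+s_T\nu\in X$. Let $\hat u$ be the orthogonal projection of $(x-x^*)/\rho$ onto $\nu^\perp$. With $\hat\sigma:=K\sigma/\rho$ and $\eta:=\min\{1,Kl_T/\rho\}$, define
$$G_0:=\sqrt{1+\|\hat u\|^2}+\sqrt{1+\hat\sigma^2}-2,\qquad G_1:=\sqrt{1+\|\hat u\|^2}+\sqrt{\eta^2+\hat\sigma^2}-1.$$
Then $G_0\le G_1\le G_0+1$. Let $\vartheta$ be smooth and convex, with $\vartheta=0$ on $(-\infty,2]$ and $\vartheta'=1$ on $[3,\infty)$. The function
$$G:=G_0+\vartheta(G_1)$$
has a positive definite Hessian, and $G=G_0$ where $G_0\le1$.

If $G>4$, then $G_1>3$. If also $|\sigma|\ge l_T$, then $\partial G/\partial\hat\sigma$ has the sign of $\sigma$ and modulus at least $1/\sqrt2$. The gradient with respect to $\hat u$ has norm at most 2. Since $K\delta/\sqrt2>2$, every admissible $e$ satisfies
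$$\sigma\,(\nu^Te)\,(G'^Te)>0\qquad\text{if }G>4\text{ and }|\sigma|\ge l_T. \tag{5}$$

*The function.* Choose smooth nondecreasing functions $\chi_0,\chi_1$ with $\chi_0(0)=-1$, $\chi_0=0$ on $[1,\infty)$, $\chi_1'>0$ on $[0,5)$, and $\chi_1=0$ on $[5,\infty)$. Let $\beta(\sigma)$ be smooth, even and nonincreasing in $|\sigma|$, equal to 1 for $|\sigma|\le2l_T$ and to 0 for $|\sigma|\ge3l_T$. Let the constant $\overline G$ bound $G$ on $X$ for all $x^*$. Put
$$f:=2\varepsilon\chi_0(G)+\tau\chi_1(G)+\tau'\big(\beta(\sigma)(G-\overline G)+W\big).$$
Since $\chi_0(G)=\chi_0(G_0)$, a suitable $C_r$ bounds the derivatives of the first term, up to order $r$, by $1/2$. We choose first $\tau>0$ and then $\tau'>0$ so small that $f$ is normalized and case 1 below applies. The random parameters range over a compact set, so $\tau$ and $\tau'$ can be chosen independently of them.

Let $x$ be a Kuhn–Tucker point on an admissible polytope. There are three cases.

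1. $G(x)\le4$. For $\tau'=0$, we have $\max\{|f'^Tu|,\,u^Tf''u\}>0$ for all unit vectors $u$ and all points with $G\le4$. By compactness this persists for small $\tau'$. Thus the second order sufficient condition holds.
2. $G(x)>4$ and $|\sigma|<l_T$. Near $x$, $f$ is a function of $G$ with positive derivative. Again the second order sufficient condition holds.
3. $G(x)>4$ and $|\sigma|\ge l_T$. For admissible $e$, every nonzero term of $f'(x)^Te$ has the sign of $\sigma\nu^Te$. The term containing $\beta G'$ is nonzero by (5) if $|\sigma|\le2l_T$, and the term from $W$ is nonzero otherwise. Hence $f'(x)$ is orthogonal to no edge, and $x$ is the only minimum point of $y\mapsto f'(x)^Ty$ on the polytope.

In each case $x$ is a strict local minimum point. Lemma 3.1 gives $f\in\mathcal G$.

*The queries.* Put $B_t:=\{G\le5\}\cup\{|\nu^Tx-s_t|\le4l_t\}$. By (4), outside this closed set $f$ equals
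$$f_t:=\tau'\Big(\sum_{k\le t}w_k(|\nu^Tx-s_k|)+T-t\Big)\ge0,$$
which depends only on $s_1,\dots,s_t$. Since $f(x^*)\le-2\varepsilon$, conditions (a) and (b) of Lemma 3.2 hold.

The inequality $G(x)\le5$ forces $u^*$ to lie within $6\rho$ of the projection of $x$. Therefore, given $s_1,\dots,s_{t-1}$, the probability of $x\in B_t$ is at most $(12\rho)^{n-1}+16/M\le1/(4T)$. This is condition (c). □

**Theorem 4.2.** *For $n,r\ge2$ and $0<\varepsilon\le1$,*
$$(c_r/\sqrt n)^{n-1}\varepsilon^{-(n-1)/r}\le\operatorname{comp}(\mathcal F_r,\varepsilon)\le C_{n,r}\,\varepsilon^{-(n-1)/r}.$$

**Proof.** For the lower bound, apply Theorem 4.1 with $\nu=(1,\dots,1)^T/\sqrt n$ and $\delta=1/\sqrt n$.

For the upper bound, subdivide $X$ dyadically. If a vertex of a cube is a Kuhn–Tucker point on that cube, record the vertex and discard the cube. Otherwise divide the cube into $2^n$ equal cubes.

Call an edge $[x,y]$ in direction $i$, with $x_i<y_i$, *mixed* if $f_i'(x)<0<f_i'(y)$. Every surviving cube has a mixed edge. Indeed, let $v$ be its vertex of least value. Since $v$ is not a Kuhn–Tucker point, $f$ has a negative derivative at $v$ along some edge. If this edge were not mixed, its other endpoint would be a Kuhn–Tucker point on the edge. That endpoint would then have a smaller value than $v$.

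A grid line contains at most one mixed edge, since between two of them there would be a stationary point of the restriction of $f$ which is not a minimum point. Hence at most $n2^{n-1}(2^j+1)^{n-1}$ cubes survive at level $j$.

Stop at the first level whose side length $h$ satisfies $(h\sqrt n)^r\le\varepsilon/2$. On each surviving cube, minimize the Taylor polynomial of degree $r-1$ taken at a vertex, and query the resulting point. The Taylor error is at most $\varepsilon/2$. So one of these points, or one of the recorded vertices, is an $\varepsilon$-minimizer. Summing over the levels gives the bound. □

## 5. Lower and upper bounds for stable functions

The functions of Theorem 4.1 have extremely small slopes on most of $X$. To exclude this source of difficulty, call $f$ *$\varepsilon$-stable* if $f(x)+e^Tx$ is box-pseudoconvex whenever $\|e\|\le\varepsilon$. For such a function, an approximate Kuhn–Tucker point with residual at most $\varepsilon$ is an exact minimum point of a nearby function. Convex functions are $\varepsilon$-stable for every $\varepsilon$.

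**Theorem 5.1.** *Let $n,r\ge2$, $0<\varepsilon\le1/4$ and $L:=\log_2(1/\varepsilon)$. The class $\mathcal S_{r,\varepsilon}$ of normalized $\varepsilon$-stable functions satisfies*
$$\Big(\frac{c_rL}{n^3\log_2L}\Big)^n\le\operatorname{comp}(\mathcal S_{r,\varepsilon},\varepsilon)\le(CnL)^n.$$
*The upper bound requires only function values.*

**Proof of the upper bound.** Fix $x_1,\dots,x_{k-1}$, and let $v(t)$ be the minimum of $f$ over $x_{k+1},\dots,x_n$ with $x_k=t$. Then $v$ is 1-Lipschitz. Let $|e|\le\varepsilon$. A minimum point on the slice $x_k=t$ is a Kuhn–Tucker point of $f+ex_k$ on one of the two half boxes $x_k\le t$ and $x_k\ge t$. Therefore $v(t)+et$ is quasiconvex.

We minimize $v$ to accuracy $\eta\le\varepsilon$ by ternary search. Put $\delta:=\eta\varepsilon/12$, and suppose that we can find points on the slices with values $\tilde v(t)\le v(t)+\delta$. While the current interval is longer than $\eta/2$, let $t_1<t_2$ trisect it.

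Suppose that $\tilde v(t_1)\le\tilde v(t_2)$; the other case is symmetric. For $e:=2\delta/(t_2-t_1)\le\varepsilon$ we have $v(t_1)+et_1<v(t_2)+et_2$. By quasiconvexity, every $t$ in the right third satisfies
$$v(t)\ge v(t_2)-2\delta\ge\tilde v(t_2)-3\delta.$$
We discard this third. At the end we evaluate $\tilde v$ once in the remaining interval. The best point found has error at most $\max\{3\delta,\delta+\eta/2\}\le\eta$.

Apply this search recursively, with $\eta=\varepsilon(\varepsilon/12)^{k-1}$ for the $k$th variable. Each search makes at most $CnL$ calls of the next one. □

For the lower bound we construct $n$ equations $z_1=0,\dots,z_n=0$. The $k$th equation is visible only where the preceding ones are almost solved. Each advance on it changes the solutions of the preceding equations. The idea of forcing nested searches appears, in dimension two, in the lower bound for Tarski fixed points [5].

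**Proof of the lower bound.** *Step 1: the equations.* Let $N\ge2$. Take the complete ordered $N$-ary tree with $n$ levels below its root. The word *node* excludes the root. Number the nodes $1,\dots,T$ in postorder, so that children precede their parent and left subtrees precede right ones. Then $N^n\le T\le2N^n$.

Let $h(v)$ be the height of a node $v$, with leaves of height 1. Let $i(v)\in\{1,\dots,N\}$ be its position among its siblings, and let $v^-$ be its immediate left sibling, if there is one.

Put $y:=Ax$, where $A_{ki}:=i^{k-1}$. A *leading submatrix* consists of the first $k$ rows and any $k$ columns, for some $k$. The Lagrange interpolation formula shows that $A$ and the inverses of its leading submatrices have norm at most $n^{Cn}$.

Put $M:=24T^2n^{C'n}$, with a sufficiently large absolute constant $C'$, and
$$a_v:=M^{-2((n-h(v))N+i(v))},\qquad a:=M^{-2nN}/10.$$
Choose independent numbers $\xi_v$ uniformly in $[0,Ma_v]$. Let $t_v$ be the sum of $\xi_u$ over $v$ and all siblings to its left, and put
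$$d_v:=|y_{h(v)}-t_v|/a_v.$$
A point *touches* $v$ if $d_v\le3$. Since $a_{v^-}=M^2a_v$,
$$d_v\le2\ \Longrightarrow\ d_{v^-}\le1. \tag{6}$$

For $k=1,\dots,n$, rescale a fixed smooth step function to obtain $\psi_k:\mathbb R\to[0,1]$ with
$$\psi_k(t)=1\ \text{ for }t\le2-\tfrac{k+1}{n+1},\qquad\psi_k(t)=0\ \text{ for }t\ge2-\tfrac{k}{n+1}.$$
In particular, $\psi_{k-1}=1$ on the support of $\psi_k$. For a node $v$ of height $k$ define
$$\chi_v:=\psi_k(d_{v^-})\prod_p\psi_k(d_{p^-})\,\psi_k(4-d_p). \tag{7}$$
Here $p$ runs through the nodes which are proper ancestors of $v$, and factors referring to a missing sibling are omitted. These functions are smooth. Put
$$z_k:=y_k-\sum_{h(v)=k}\chi_v\,\xi_v .$$

If two nodes of equal height have different parents, their functions $\chi$ have disjoint supports. Indeed, they descend from siblings $p$ and $p'$, with $p$ to the left. One support requires $d_p>2$, and by (6) the other requires $d_p<2$. Hence locally at most $N$ terms of each sum are nonzero.

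Every node occurring on the right of (7) has scale at least $M^2a_v$. Thus the Jacobian $J$ of $z$ with respect to $x$ satisfies $\|J-A\|\le Cn^3N\|A\|/M$. By the choice of $M$, the inverses of the leading submatrices of $J$ have norm at most $2n^{Cn}$.

By (6), $z=0$ at $y=(0,\dots,0,t_T)^T$. The corresponding point $x$ lies in $X$, since $t_T\le2/M$.

*Step 2: the function.* Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Put
$$P_k:=z_k^2\prod_{j<k}\beta(z_j/a).$$
Choose $\Lambda\ge\max\{10,n,1/a\}$, independent of the $\xi_v$, which bounds the above inverses and all derivatives of $z_k$ and $P_k$ of orders $1,\dots,r$ on $X$. The product and chain rules allow
$$\log\Lambda\le C_r\log(1/a)\le C_r'\,n^2N\log(nN). \tag{8}$$
Put $\tau:=\Lambda^{-8}$ and
$$f:=\sum_{k=1}^n\tau^kP_k.$$
This function is normalized and has minimum 0. Suppose that $\varepsilon\le\tau^{n+1}$. If $k$ is the first index with $|z_k|\ge a$, then $f\ge\tau^ka^2>\varepsilon$. Hence every $\varepsilon$-minimizer satisfies $|z_k|<a$ for all $k$.

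*Step 3: stability.* Let $\|e\|\le\tau^{n+1}$ and $f'_I(x)+e_I=0$, where $|I|=k\ge1$. We show by induction on $m\le k$ that
$$2\tau^j|z_j|\le3\Lambda^2\tau^{m+1}\qquad(j\le m). \tag{9}$$
Note that (9) implies $|z_j|<a$ for $j\le m$. By the induction hypothesis, which is empty for $m=1$, we have near $x$
$$f=\sum_{j\le m}\tau^jz_j^2+\tau^{m+1}R,\qquad\|R'\|,\|R''\|\le2\Lambda. \tag{10}$$
Select $m$ of the equations $f_I'+e_I=0$. They form a linear system for the numbers $2\tau^jz_j$, $j\le m$. Its matrix is the transpose of a leading submatrix of $J$, and its right side has norm at most $3\Lambda\tau^{m+1}$. This proves (9).

Now use (9) and (10) with $m=k$. For a unit vector $u$ supported in $I$,
$$u^Tf''(x)u\ge2\tau^k\Lambda^{-2}-(3n\Lambda^3+2\Lambda)\tau^{k+1}>0.$$
Thus $f+e^Tx$ satisfies (3), and $f$ is $\varepsilon$-stable.

*Step 4: two implications.*

(A) Let $v_1,\dots,v_N$ be siblings of height $k$, from left to right. If their common product over $p$ in (7) equals 1 and $|z_k|\le2a$, then $v_N$ is touched.

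Indeed, $\chi_{v_1}=1$, so the terms of $z_k$ belonging to other parents vanish. Suppose that $d_{v_j}\le1$ for all $j<i$. Then $\chi_{v_1}=\dots=\chi_{v_i}=1$, and
$$|y_k-t_{v_i}|\le2a+\sum_{j>i}Ma_{v_j}\le a_{v_i}.$$
Induction on $i$ proves (A).

(B) Suppose that a point lies in the support of $\chi_v$, where $v>1$, and that $|z_j|\le2a$ for all $j<h(v)$. Then it touches $v-1$ or $v$.

If $v$ is a leaf, then $v-1$ is the immediate left sibling of $v$ or of one of its ancestors, and (7) gives $d_{v-1}<2$. Now let $v$ have height $k>1$ and suppose $d_v>3$. Since $\psi_{k-1}=1$ on the support of $\psi_k$, the common product for the children of $v$ equals 1. By (A), the last child of $v$ is touched. This child is $v-1$.

*Step 5: the queries.* Let $B_t$ be the set of points which touch some node $v\ge t$. By Step 2 and (A), applied to the children of the root, every $\varepsilon$-minimizer touches $T$. This gives condition (a) of Lemma 3.2.

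Define $f_t$ like $f$, but omit all terms $\chi_v\xi_v$ with $v>t$, and replace $d_v$ by 4 for $v>t$. Then $f_t$ depends only on $\xi_1,\dots,\xi_t$.

Let $x\notin B_t$. Near $x$, the replacement changes no factor in (7). Let $k$ be the first index with $|z_k(x)|>2a$, and put $k=n$ if there is none. By (B), the omitted terms in $z_1,\dots,z_k$ vanish near $x$. The terms $P_j$ with $j>k$ vanish near $x$ in both $f$ and $f_t$. This gives (b).

Given $\xi_1,\dots,\xi_{t-1}$, a point touches a fixed node $v\ge t$ with probability at most $6/M$. Since $6T/M\le1/(4T)$, condition (c) holds. Therefore the complexity exceeds $T\ge N^n$.

Finally, take $N=\lceil c_rL/(n^3\log_2L)\rceil$. If $N=1$, there is nothing to prove. Otherwise (8) gives $\varepsilon\le\tau^{n+1}$, provided that $c_r$ is small enough. □

For fixed $n$, the exponent of $L$ in Theorem 5.1 is therefore exactly $n$. Taking $L=n^4$ shows that no method for stable functions is polynomial in $n$ and $L$.

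## 6. An error bound for quadratic functions

In this section and the next, $f$ is a quadratic function which is box-pseudoconvex on $X$. Put $Q:=f''$ and $q(u):=\frac12u^TQu$. For $0<\lambda\le1/2$ define
$$Y:=(1-\lambda)X,\qquad\gamma(w):=\max_{y\in Y}f'(w)^T(w-y)\quad(w\in Y).$$
The quantity $\gamma(w)$ is computed from one gradient. It vanishes exactly at the Kuhn–Tucker points on $Y$.

Let $v$ minimize $f$ on a subbox $Z$, and let $y\in Z$. Then $f_i'(v)(y_i-v_i)\ge0$ for all $i$. So (2) gives
$$f(v+t(y-v))\ge f(v)\qquad\text{whenever }t\ge0\text{ and }v+t(y-v)\in X. \tag{11}$$

The classical error bounds for quadratic programs [14] have constants which depend on the data. The next bound does not, and it needs no stability assumption.

**Theorem 6.1.** *Let $f$ be quadratic and box-pseudoconvex on $X$. Then every $w\in Y$ satisfies*
$$f(w)-\min_Yf\le\frac{100\,n^2}{\lambda}\,\gamma(w). \tag{12}$$

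The proof moves $w$ slightly away from a minimum point. It then removes from the connecting vector at most $n$ pieces along which $f$ is almost constant. What remains spans a box on which (2) can be applied exactly.

**Proof.** Let $x^*$ minimize $f$ on $Y$. Put $d:=x^*-w$, $g^*:=f'(x^*)$ and $\gamma:=\gamma(w)$. After reflecting coordinates we may assume $d\ge0$. Then $g_i^*\le0$ whenever $d_i>0$.

*Step 1: the backward shift.* Put
$$\eta:=\lambda/4,\qquad z:=w-\eta d,\qquad D:=x^*-z=(1+\eta)d.$$
Then $\|z\|_\infty\le1-\lambda/2$ and $\|D\|_\infty\le2$. Write
$$b(u):=f'(z)^Tu,\qquad\phi(u):=f(z+u)-f(z)=b(u)+q(u).$$
The gradient is affine, so $f'(z)=(1+\eta)f'(w)-\eta g^*$. If $0\le p\le D$, then $w+p/(1+\eta)\in Y$, and hence $f'(w)^Tp\ge-(1+\eta)\gamma$. Therefore
$$b(p)\ge-2\gamma+\eta\,|g^{*T}p|\qquad(0\le p\le D). \tag{13}$$

*Step 2: the decomposition.* Put $\theta:=\lambda/8$ and $D^0:=D$. For $k=1,2,\dots$, choose $p^k\in[0,D^{k-1}]$ such that $z+\theta p^k$ minimizes $f$ on the box $z+\theta[0,D^{k-1}]$. If $p^k_i=D^{k-1}_i>0$ for some $i$, put $D^k:=D^{k-1}-p^k$ and continue. Otherwise stop, and put $m:=k-1$.

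Each continuation reduces the support of $D^{k-1}$, so $m\le n$. With $P:=p^1+\dots+p^m$ we have $z+D^m=x^*-P$.

At the point $z+\theta p^{m+1}$, no upper bound of a nondegenerate coordinate is active. It is therefore a Kuhn–Tucker point on the larger box $z+[0,D^m]$. Consequently
$$f(x^*-P)\ge f(z)+\phi(\theta p^{m+1}). \tag{14}$$

*Step 3: estimates for the pieces.* Let $k\le m+1$. Apply (11) with $v=z+\theta p^k$, $y=z$, and $t=2,3$. The resulting points lie in $X$, since $4\theta=\lambda/2$. We obtain
$$\phi(-\theta p^k)\ge\phi(\theta p^k),\qquad\phi(-2\theta p^k)\ge\phi(\theta p^k).$$
The first inequality says $b(p^k)\le0$, and the second says $\theta q(p^k)\ge b(p^k)$. Also $\phi(\theta p^k)\le0$, that is, $\theta q(p^k)\le-b(p^k)$. Together with (13) these give
$$-2\gamma\le b(p^k)\le0,\quad|g^{*T}p^k|\le\frac{2\gamma}{\eta},\quad q(p^k)\le\frac{2\gamma}{\theta},\quad\phi(\theta p^k)\ge-4\theta\gamma. \tag{15}$$

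For $k<l\le m$ we have $0\le p^l\le D^{k-1}$. Apply (11) with the same $v$, with $y=z+\theta p^l/2$, and with $t=2$. This gives
$$\phi(\theta(p^l-p^k))\ge-4\theta\gamma .$$
Since $b(p^l-p^k)\le2\gamma$, it follows that $q(p^l-p^k)\ge-6\gamma/\theta$. Hence
$$(p^k)^TQp^l=q(p^k)+q(p^l)-q(p^l-p^k)\le10\gamma/\theta .$$
Summation yields $q(P)\le5n^2\gamma/\theta$.

*Step 4: conclusion.* We have $f(x^*-P)=f(x^*)-g^{*T}P+q(P)$. By (14) and (15),
$$f(z)-f(x^*)\le4\theta\gamma+\frac{2n\gamma}{\eta}+\frac{5n^2\gamma}{\theta}\le E:=\frac{50n^2\gamma}{\lambda}.$$
The quadratic function $h(t):=f(w+td)-f(x^*)$ thus satisfies $h(1)=0$ and $h(-\eta)\le E$. Since $w-2\eta d\in X$, inequality (11) also gives $h(-2\eta)\ge0$.

If $h$ is convex, then $h(0)\le E$. If $h$ is concave, then $h(0)\le2h(-\eta)-h(-2\eta)\le2E$. This proves (12). □

Thus any point $w\in Y$, however it was obtained, gives a guaranteed enclosure of $\min_Yf$. Only $f(w)$ and $f'(w)$ have to be enclosed. No exact Kuhn–Tucker point has to be verified.

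**Example 6.1.** The factor $1/\lambda$ in (12) is necessary. Let
$$f(x):=x_2(1+\lambda-x_1)\qquad\text{on }[-1,1]^2.$$
This function is affine in $x_1$ and satisfies $f_2'>0$, so it is box-pseudoconvex. At $w=(1-\lambda,1-\lambda)$ we have $\gamma(w)=4\lambda(1-\lambda)$ and $f(w)-f(-w)=2(1-\lambda^2)$. The quotient exceeds $1/(2\lambda)$.

## 7. Methods for quadratic relaxations

Let $\omega:=\max_Xf-\min_Xf$. We count real arithmetic operations, comparisons and square roots.

**Theorem 7.1.** *Let $f$ be quadratic and box-pseudoconvex on $X$, and let $0<\varepsilon<1$.*

(a) *A point $x\in X$ with $f(x)\le\min_Xf+\varepsilon\omega$ can be computed by $O(n^4/\varepsilon^3)$ Frank–Wolfe steps, each requiring $O(n^2)$ operations.*

(b) *For $0<\lambda\le1/2$ and $Y=(1-\lambda)X$, a point $x\in Y$ with $f(x)\le\min_Yf+\varepsilon\omega$ can be computed with a number of operations polynomial in $n$, $1/\lambda$ and $\log(1/\varepsilon)$.*

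Part (b) combines (12) with steps on contracted boxes, as used for convex problems in [4].

**Proof.** We may assume $\omega>0$. For $u\in X$, the values $f(u)$, $f(-u)$ and $f(0)$ show that $|q(u)|\le\omega$ and $|f'(0)^Tu|\le\omega/2$. Hence, for $x,y\in X$,
$$|q(y-x)|\le4\omega,\qquad|f'(x)^T(y-x)|\le5\omega,\qquad\min_Yf\le\min_Xf+3\lambda\omega. \tag{16}$$
Put $K:=100n^2/\lambda$ and $\Delta(w):=f(w)-\min_Yf$.

(a) Take $\lambda=\varepsilon/6$, and apply the Frank–Wolfe method [8] on $Y$ with exact line search. By (16), the step length $\gamma(w)/(8\omega)\le1$ decreases $f$ by at least $\gamma(w)^2/(16\omega)$. By Theorem 6.1, the errors of the iterates satisfy
$$\Delta_{k+1}\le\Delta_k-\frac{\Delta_k^2}{16K^2\omega}.$$
Thus $\Delta_k\le16K^2\omega/k$. After $\lceil32K^2/\varepsilon\rceil$ steps, the assertion follows from (16).

(b) Put $\theta:=\lambda/4$. For $w\in Y$, let $Z:=w+\theta(Y-w)$, and let $v$ minimize $f$ on $Z$. For $y\in Z$, the point $v+3(y-v)$ lies in $X$. So (11) gives $f'(v)^T(y-v)+3q(y-v)\ge0$. This inequality is equivalent to each of
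$$f'(y)^T(y-v)\ge\tfrac12\big(f(y)-f(v)\big), \tag{17}$$
$$f'(v)^T(y-v)\le\tfrac32\big(f(y)-f(v)\big). \tag{18}$$

Write $v=(1-\theta)w+\theta x$ with $x\in Y$. Since $v$ minimizes $y\mapsto f'(v)^Ty$ on $Z$, the point $x$ minimizes it on $Y$. By (18),
$$\gamma(v)=\frac{1-\theta}{\theta}\,f'(v)^T(w-v)\le\frac6\lambda\big(f(w)-f(v)\big).$$
With $\kappa:=1+6K/\lambda$, Theorem 6.1 now gives
$$\Delta(v)\le(1-1/\kappa)\,\Delta(w). \tag{19}$$

It remains to find a point of $Z$ whose value is within $\delta:=\varepsilon\omega/(2\kappa)$ of $f(v)$. Run the ellipsoid method from the ball circumscribed about $Z$. At a centre outside $Z$, cut with a violated bound. At a centre in $Z$, cut with the gradient, and stop if it vanishes.

Suppose that every centre $y\in Z$ so far has $f(y)>f(v)+\delta$. By (16) and (17), all cuts then preserve the box
$$v+\frac{\delta}{20\omega}(Z-v).$$
Each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2n+2)}$. Hence, after $O(n^2\log(n\kappa/\varepsilon))$ cuts, the best centre $w'\in Z$ has $f(w')\le f(v)+\delta$. This number of cuts does not depend on $\omega$.

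By (19), $\Delta(w')\le(1-1/\kappa)\Delta(w)+\delta$. Starting from $w=0$ and repeating $\lceil\kappa\ln(2/\varepsilon)\rceil$ times gives an error of at most $\varepsilon\omega$. □

Without the hypothesis (2), the task in part (a) is NP-hard for every fixed $\varepsilon<1/17$. Indeed, it contains the approximation of a maximum cut [10].

## 8. Conclusions

For smooth functions, sufficiency of the Kuhn–Tucker conditions on all subboxes does not make a relaxation easy to solve. It saves exactly one dimension in general. Under stability it leaves a complexity of order $(\log(1/\varepsilon))^{n-o(1)}$ for fixed $n$. The efficient solvability of pseudoconvex relaxations therefore depends on more than this property.

For quadratic lower bound functions with simple bounds, the property suffices for a fully polynomial approximation scheme and for guaranteed enclosures of the minimum value. No restriction on the number of negative eigenvalues is needed.

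We have assumed condition (2) and have not studied the cost of verifying it. We also leave open whether a box-pseudoconvex quadratic function can be minimized on the whole box $X$ with work polynomial in $n$ and $\log(1/\varepsilon)$. Example 6.1 shows that the error bound (12) does not extend to that case.

## References

[1] S. Basu, A. Gabrielov, N. Vorobjov, Semi-monotone sets, J. Eur. Math. Soc. 15 (2013) 635–657.

[2] S. Bubeck, D. Mikulincer, How to trap a gradient flow, in: Proc. COLT, 2020.

[3] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020) 71–120.

[4] N. Doikov, Yu. Nesterov, Affine-invariant contracting-point methods for convex optimization, Math. Program. 198 (2023) 115–137.

[5] K. Etessami, C. Papadimitriou, A. Rubinstein, M. Yannakakis, Tarski's theorem, supermodular games, and the complexity of equilibria, in: Proc. ITCS, 2020.

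[6] I. Fatkhullin, N. He, G. Lan, F. Wolf, Global solutions to non-convex functional constrained problems with hidden convexity, arXiv:2511.10626.

[7] J. Fearnley, P.W. Goldberg, A. Hollender, R. Savani, The complexity of computing KKT solutions of quadratic programs, in: Proc. STOC, 2024.

[8] M. Frank, P. Wolfe, An algorithm for quadratic programming, Naval Res. Logist. Quart. 3 (1956) 95–110.

[9] P.L. Hammer, B. Simeone, T.M. Liebling, D. de Werra, From linear separability to unimodality: a hierarchy of pseudo-Boolean functions, SIAM J. Discrete Math. 1 (1988) 174–184.

[10] J. Håstad, Some optimal inapproximability results, J. ACM 48 (2001) 798–859.

[11] O. Hinder, A. Sidford, N.S. Sohoni, Near-optimal methods for minimizing star-convex functions and beyond, arXiv:1906.11985.

[12] C. Jansson, Quasiconvex relaxations based on interval arithmetic, Linear Algebra Appl. 324 (2001) 27–53.

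[13] J.C.H. Lee, P. Valiant, Optimizing star-convex functions, arXiv:1511.04466.

[14] Z.-Q. Luo, P. Tseng, Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, SIAM J. Optim. 2 (1992) 43–54.

[15] D.H. Martin, The essence of invexity, J. Optim. Theory Appl. 47 (1985) 65–76.

[16] J. Moré, W. Rheinboldt, On P- and S-functions and related classes of n-dimensional nonlinear mappings, Linear Algebra Appl. 6 (1973) 45–68.

[17] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[18] S. Schaible, Quasiconvex, pseudoconvex, and strictly pseudoconvex quadratic functions, J. Optim. Theory Appl. 35 (1981) 303–338.

[19] T. Szabó, E. Welzl, Unique sink orientations of cubes, in: Proc. FOCS, 2001.

[20] S.A. Vavasis, Black-box complexity of local minimization, SIAM J. Optim. 3 (1993) 60–80.

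[21] Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle, arXiv:2612.46252.
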